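\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\USet}{\mathbb{U}}
\newcommand{\VSet}{\mathbb{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\valh}{\widehat{\rho}}

\begin{document}

\title{Zero-Sum Differential Games with Fractional Dynamics of Small Order:
A Finite-Dimensional Approximation with Sharp Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Differential games with fractional dynamics of small order}
\institute{}
\maketitle

\begin{abstract}
We study a two-person zero-sum differential game for a nonlinear Caputo equation of order $\alpha$, which may be coupled with ordinary differential equations. The quality index is terminal-integral, the data are Lipschitz continuous, the Isaacs condition holds, and the one-sided Lipschitz constant of the fractional equation is less than one. We prove that, as $\alpha\downarrow0$, the value functional is given, with an error $O(\alpha\ln(1/\alpha))$, by the solutions of three finite-dimensional Hamilton--Jacobi equations that do not contain $\alpha$. Feedback control procedures of the same accuracy are constructed for both players. No convexity or controllability is assumed. The rate is sharp in this class. For autonomous purely fractional systems with an integral index, it improves to $O(\alpha)$, which is also sharp. The estimates extend to non-negative non-increasing memory kernels, and we characterize the sequences of such kernels that produce the same limit in every game of the class.
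\end{abstract}

\section{Introduction}

This paper concerns zero-sum differential games (see, e.g., \cite{BCD,KS,Subbotin}) in which the motion obeys an equation with the Caputo derivative of an order $\alpha\in(0,1)$. Gomoyunov \cite{G20} proved that such a game has a value under the Isaacs condition. He rewrote the dynamics as an equation of neutral type, replaced the fractional derivative by a Gr\"unwald--Letnikov difference with a step $h$, and used the resulting system as a guide. His further work gave optimal positional strategies \cite{G19}, a characterization of the value by a path-dependent Hamilton--Jacobi equation \cite{G24}, and an extension to weakly singular Volterra equations \cite{GVolterra}. In these results, the order is fixed, and the value has to be found from a problem posed on a space of histories.

We show that, for a small order, the value and the strategies can be found from finite-dimensional equations, and we determine the accuracy of this reduction. Small orders describe weak attenuation that is almost independent of frequency \cite{Caputo,Kjartansson}. They also form the singular end of the theory: at $\alpha=0$, the neutral equation of \cite{G20} turns into the static relation $x=x_0+f(x,u,v)$. For linear equations without controls, this relation does describe the limit (see \cite{Li}). For games, it does not (see Example~\ref{ex_static}). The fractional kernel spreads its mass over about $1/\alpha$ dyadic time scales, and the players can compete on each of them.

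We consider the system
\begin{equation}\label{caputo}
\dot z=g(z,x,u,v),\qquad {}^C\!D^\alpha x=f(z,x,u,v),\qquad t\in[0,\vartheta],\qquad x(0)=x_0,
\end{equation}
with the quality index $\sigma(z(\vartheta),x(\vartheta))$. The vector $z$ can include the time and an integral cost. We assume that the data are Lipschitz continuous, that the Isaacs condition holds, and that the one-sided Lipschitz constant of $f$ in $x$ is less than one. The last restriction cannot be weakened to a non-strict inequality. Let $H_0(z,x,q,p)$ be the Isaacs Hamiltonian, where $q$ and $p$ are dual to $z$ and $x$. The limit is described by three Cauchy problems, solved one after another:
\begin{align}
\partial_rH&=\langle\nabla_xH,\nabla_pH\rangle, & H(0,z,x,q,p)&=H_0(z,x,q,p),\label{eqH}\\
\partial_rV&=H(r,z,x,0,\nabla_xV), & V(0,z,x)&=\sigma(z,x),\label{eqV}\\
\partial_sW&=H(1,z,x_0,\nabla_zW,0), & W(0,z)&=V(1,z,x_0).\label{eqW}
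\end{align}
Here $r$ is the mass of the kernel carried by the time scales already taken into account, and $s$ is the remaining time.

The main result, Theorem~\ref{thm_main}, implies that the game value differs from $W(\vartheta,z(0))$ by $O(\alpha\ln(1/\alpha))$. It also gives an approximation that is uniform over bounded histories, together with feedback procedures of the same accuracy for both players. If the system is autonomous and $z$ only records an integral cost, the error for this cost is $O(\alpha)$. Theorem~\ref{thm_sharp} shows that both rates are sharp. We work with general non-negative non-increasing kernels and obtain a necessary and sufficient condition for convergence to this limit. In particular, as $\alpha\downarrow0$, the approximations of \cite{G20} have the correct limit in all games of the class if and only if $h^\alpha\to0$.

The closest line of research is the theory of singularly perturbed games \cite{AB,Gaitsgory}, including problems with finitely many scales \cite{ABM} and convergence rates \cite{CM}. There, the effective Hamiltonian comes from ergodic cell problems. Here the number of scales is unbounded, adjacent scales are not separated, and the cell problems are replaced by Eq.~\eqref{eqH}. This equation is neither convex nor concave in the gradient. Equations of the same form appear in \cite{Evans} and in the theory of bipartite spin glasses \cite{Mourrat}.

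In the proof, a player passes from coarse time scales to fine ones and corrects the direction of extremal shift on each scale. The correction is based on the average of ${}^C\!D^\alpha x$ over the preceding interval of that scale. Estimating the resulting prediction errors one by one leads only to the order $\sqrt\alpha$. To reach the sharp rate, we choose the corrections by an implicit rule. It produces a negative quadratic term that absorbs these errors. A similar cancellation is used in convex online optimization \cite{RS}. In our non-convex setting, it is obtained from the mean value inequality of Clarke and Ledyaev \cite{CL}. We also use quasi-gradient aiming \cite{GS} and a comparison of moving and dyadic averages of the kind developed in \cite{JKRW}.

Section~\ref{sec_not} collects the required facts on viscosity solutions. The game is stated in Sect.~\ref{sec_game}, and problems \eqref{eqH}--\eqref{eqW} are studied in Sect.~\ref{sec_limit}. Section~\ref{sec_scales} decomposes the memory by time scales. The basic control procedure is built in Sect.~\ref{sec_proc}, and the main theorem is proved in Sect.~\ref{sec_value}. Section~\ref{sec_sharp} deals with sharpness, and Sect.~\ref{sec_concl} concludes.

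\section{Notations and Definitions}\label{sec_not}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm, $B(R)$ for the closed ball of radius $R$ centered at the origin, and $\Pi_R$ for the projection onto it. The Fr\'echet sub- and superdifferentials are denoted by $D^-$ and $D^+$.

A continuous function $\Phi:[0,r^*]\times\R^N\to\R$ is a (viscosity) solution of
\begin{equation}\label{HJ}
\partial_r\Phi=G(r,w,\nabla_w\Phi)
\end{equation}
if, whenever $0<r<r^*$, we have $b\ge G(r,w,s)$ for all $(b,s)\in D^-\Phi(r,w)$ and $b\le G(r,w,s)$ for all $(b,s)\in D^+\Phi(r,w)$. We call a function $G$ \emph{regular} in $(w,s)$ if it is locally Lipschitz in all variables and, for some $c>0$,
\begin{equation}\label{regular}
\begin{aligned}
|G(r,w,s)-G(r,w',s)|&\le c(1+\|s\|)\|w-w'\|,\\
|G(r,w,s)-G(r,w,s')|&\le c(1+\|w\|)\|s-s'\|
\end{aligned}
\end{equation}
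for all values of the arguments. The next statement is classical (see \cite{Ishii,Ley,Subbotin} and \cite[Ch.~III]{BCD}).

\begin{proposition}\label{prop_HJ}
Let $G$ be regular. Then Eq.~\eqref{HJ} has at most one solution with a given continuous initial function. If the initial function is Lipschitz, the solution exists, is Lipschitz in $w$ uniformly in $r$, and is locally Lipschitz in $(r,w)$.
\end{proposition}

Let $\Psi$ be Lipschitz with a constant $\Lambda>0$ on a compact set $Q$. For $\nu>0$, put
\[
\Psi^\nu(\omega)=\min_{\omega'\in Q}\Big(\Psi(\omega')+\frac{\|\omega-\omega'\|^2}{2\nu}\Big).
\]
For $\omega\in Q$, we have $|\Psi^\nu(\omega)-\Psi(\omega)|\le\Lambda^2\nu/2$, and every minimizer $\omega'$ satisfies $\|\omega-\omega'\|\le2\Lambda\nu$. For the vector $\pi=(\omega-\omega')/\nu$ and all $y$,
\begin{equation}\label{infconv}
\Psi^\nu(\omega+y)\le\Psi^\nu(\omega)+\langle\pi,y\rangle+\frac{\|y\|^2}{2\nu}.
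\end{equation}
If $\omega'$ is an interior point of $Q$, then $\pi\in D^-\Psi(\omega')$. We need two consequences of these facts. The first is a form of the mean value inequality \cite{CL}, and the second underlies quasi-gradient aiming \cite{GS}.

\begin{lemma}\label{lem_mv}
Let $Y$ be a convex compact set, and let $\Psi$ be locally Lipschitz on an open set $O$ containing the cone $\omega+[0,1]Y$. Suppose that $\min_{y\in Y}\langle\pi,y\rangle\le0$ for all $\pi\in D^-\Psi(\omega')$, $\omega'\in O$. Then $\Psi(\omega+y)\le\Psi(\omega)$ for some $y\in Y$.
\end{lemma}
\begin{proof}
Take a compact neighborhood $Q\subset O$ of the cone, a small $\nu$, and $N\in\mathbb N$. Starting from $\omega_0=\omega$, put $\omega_{i+1}=\omega_i+y_i/N$, where $y_i\in Y$ satisfies $\langle\pi_i,y_i\rangle\le0$ and $\pi_i$ corresponds to $\omega_i$ in \eqref{infconv}. By convexity, $\omega_0,\dots,\omega_N$ belong to the cone and $\omega_N\in\omega+Y$. Hence,
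\[
\min_{y\in Y}\Psi(\omega+y)\le\Psi(\omega)+\Lambda^2\nu+\frac{\max_{y\in Y}\|y\|^2}{2N\nu}.
\]
Let $N\to\infty$ and then $\nu\downarrow0$. \qed
\end{proof}

\begin{lemma}\label{lem_shift}
Let $G$ be regular, let $\Phi$ be a locally Lipschitz solution of Eq.~\eqref{HJ}, and let $Q_0=[0,r']\times B(R)$ with $r'<r^*$. There is $C$ such that, for every sufficiently small $\eps>0$, one can find functions $\Phi_\eps$ and $s$ on $Q_0$ with $|\Phi_\eps-\Phi|\le C\eps$, $\|s\|\le C$, and
\[
\Phi_\eps(r-h,w+y)\le\Phi_\eps(r,w)+\langle s,y\rangle-hG(r,w,s)+C\eps h+\frac{C(h^2+\|y\|^2)}{\eps}.
\]
Here $s=s(r,w)$, $h\ge0$, and both arguments of $\Phi_\eps$ belong to $Q_0$.
\end{lemma}
\begin{proof}
Apply the above construction to $\Phi$ on $Q=[0,r^*]\times B(R+1)$ with $\nu=\eps/(4\Lambda)$, and put $\Phi_\eps(r,w)=\Phi^\nu(r+\eps,w)$. The minimizer $\omega'$ is an interior point of $Q$ within $2\eps$ of $(r,w)$. So $\pi=(b,s)$ satisfies $\|\pi\|\le\Lambda$ and $b\ge G(\omega',s)\ge G(r,w,s)-C\eps$. It remains to use \eqref{infconv}. \qed
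\end{proof}

\section{Differential Game with Memory}\label{sec_game}

\subsection{Dynamical System}

Fix $\vartheta>0$ and $x_0\in\R^n$. By a \emph{kernel}, we mean a non-negative non-increasing integrable function $K$ on $(0,\vartheta]$. Consider the system
\begin{equation}\label{system}
\begin{gathered}
\dot z(t)=g(z(t),x(t),u(t),v(t)),\qquad \ell(t)=f(z(t),x(t),u(t),v(t)),\\
x(t)=x_0+(K*\ell)(t)=x_0+\int_0^tK(t-\xi)\ell(\xi)\,d\xi .
\end{gathered}
\end{equation}
Here $z(t)\in\R^{n_0}$ and $x(t)\in\R^n$. The controls $u(t)$ and $v(t)$ of the first and second players belong to finite-dimensional compact sets $\USet$ and $\VSet$. For
\[
K(t)=K_\alpha(t)=t^{\alpha-1}/\Gamma(\alpha),
\]
we have $\ell={}^C\!D^\alpha x$, and \eqref{system} is system \eqref{caputo}. We impose the following conditions.
\begin{description}
\item[($A.1$)] The functions $f$ and $g$ are continuous and are Lipschitz in $(z,x)$ with a constant $L$ independent of $u$ and $v$.
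\item[($A.2$)] There is $\lambda<1$ such that, for all values of the arguments,
\[
\langle f(z,x,u,v)-f(z,x',u,v),x-x'\rangle\le\lambda\|x-x'\|^2.
\]
\item[($A.3$)] The minimum and the maximum can be interchanged in
\[
H_0(z,x,q,p)=\min_{u\in\USet}\max_{v\in\VSet}\big(\langle q,g(z,x,u,v)\rangle+\langle p,f(z,x,u,v)\rangle\big).
\]
\end{description}
The constant $L$ need not be small. Fix $\lambda'\in(\max\{\lambda,0\},1)$ and $a>0$ with $2a(\lambda'-\lambda)\ge L^2$. Since $L^2+2a\lambda+a^2\le(a+\lambda')^2$,
\begin{equation}\label{shifted}
x\mapsto f(z,x,u,v)+ax\quad\text{is Lipschitz with the constant }a+\lambda'.
\end{equation}

The small parameter of the problem is
\begin{equation}\label{eps}
\eps=\eps(K)=|k(\vartheta)-1|+\sup_{0<t\le\vartheta}tK(t),\qquad k(t)=\int_0^tK(\xi)\,d\xi .
\end{equation}
Note that $\eps(K_\alpha)/\alpha$ stays between two positive constants as $\alpha\downarrow0$, and that
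\begin{equation}\label{log}
0\le k(t')-k(t)\le\eps\ln(t'/t),\qquad 0<t\le t'\le\vartheta.
\end{equation}

\subsection{Admissible Positions and Motions}

Fix $R_0>0$. An admissible position is a triple $(t_*,z_*,\ell_*(\cdot))$, where $t_*\in[0,\vartheta]$, $z_*\in B(R_0)$, and $\ell_*:[0,t_*)\to B(R_0)$ is measurable. For $K=K_\alpha$, specifying $\ell_*$ amounts to specifying the history of $x$. Measurable controls on $[t_*,\vartheta)$ generate a motion for which $z(t_*)=z_*$, $\ell=\ell_*$ before $t_*$, and \eqref{system} holds after $t_*$. This motion exists and is unique by the contraction principle in an exponentially weighted uniform norm.

Below, $C$ denotes constants that may depend on the data of the game, on $\vartheta$, $x_0$, and $R_0$, but not on the kernel, the position, or the controls. The same applies to the bound implied by the words ``sufficiently small $\eps$''.

\begin{proposition}\label{prop_bound}
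There is $M$ such that, if $\eps(K)$ is sufficiently small, then $\|z\|$, $\|\dot z\|$, $\|x\|$, and $\|\ell\|$ do not exceed $M$ along any motion from an admissible position.
\end{proposition}
\begin{proof}
Extend $K$ by zero, and put $\widetilde k=k/(1+ak)$ and $\widetilde K=\widetilde k'=K/(1+ak)^2$. Then $\widetilde K$ is non-increasing and $\widetilde K\le K$. For $s>0$, monotonicity gives
\[
\int_0^\infty\big|K(t-s)\mathbf 1_{t>2s}-K(t)\mathbf 1_{t>s}\big|\,dt=2\int_s^{2s}K(t)\,dt\le2\eps,
\]
and the same bound holds for $\widetilde K$. Therefore, the functions
\begin{align*}
(K*\widetilde K)(t)&=\int_0^{t/2}\big(K(t-s)\widetilde K(s)+\widetilde K(t-s)K(s)\big)\,ds,\\
(k\widetilde k)'(t)&=\int_0^t\big(K(t)\widetilde K(s)+\widetilde K(t)K(s)\big)\,ds
\end{align*}
differ in $L^1$ by at most $4\eps k(\vartheta)$. Since $\widetilde k+ak\widetilde k=k$, the function $e=\widetilde K+aK*\widetilde K-K$ satisfies $\|e\|_{L^1}\le C\eps$. Moreover,
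\[
x-x_0=\widetilde K*\big(\ell+a(x-x_0)\big)-e*\ell .
\]
Let $X(t)$ and $Z(t)$ be the maxima of $\|x-x_0\|$ and $\|z\|$ on $[0,t]$, where $z=z_*$ before $t_*$. By ($A.1$), \eqref{shifted}, and the bound on $\ell_*$,
\[
X(t)\le\big((a+\lambda')\widetilde k(\vartheta)+C\eps\big)X(t)+C(1+Z(t)).
\]
As $\eps\to0$, the coefficient of $X(t)$ tends to $(a+\lambda')/(a+1)<1$. Hence, $X\le C(1+Z)$ and $\|\dot z\|\le C(1+Z)$. The Gronwall lemma completes the proof. \qed
\end{proof}

For $\tau\le t$, denote the contribution of the history before $\tau$ by
\[
x(t\mid\tau)=x_0+\int_0^\tau K(t-\xi)\ell(\xi)\,d\xi .
\]
For $\tau<t$, monotonicity of $K$ and \eqref{log} yield
\begin{align}
\|x(t\mid\tau)-x_0\|&\le M\big(k(t)-k(t-\tau)\big)\le M\eps\ln\frac{\vartheta}{t-\tau},\label{past1}\\
\|x(t\mid\tau)-x(\vartheta\mid\tau)\|&\le M\big(k(\vartheta-\tau)-k(t-\tau)\big)\le M\eps\ln\frac{\vartheta-\tau}{t-\tau}.\label{past2}
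\end{align}

\subsection{Quality Index and Game Values}\label{subsec_values}

The first player minimizes, and the second player maximizes, the index
\[
\gamma=\sigma(z(\vartheta),x(\vartheta)).
\]
\begin{description}
\item[($A.4$)] The function $\sigma$ is Lipschitz.
\end{description}
We say that the game is of \emph{integral type} if $n_0=1$, the functions $f$ and $g$ do not depend on $z$, and $\sigma(z,x)=z$.

A non-anticipative strategy maps the opponent's controls to the player's controls in such a way that controls coinciding almost everywhere up to some time have images with the same property. For a given position, the lower and upper values are
\[
\rho^-=\inf_{\mathbf a}\sup_{v(\cdot)}\gamma,\qquad \rho^+=\sup_{\mathbf b}\inf_{u(\cdot)}\gamma,
\]
where $\mathbf a$ and $\mathbf b$ are non-anticipative strategies of the first and second players. For $K=K_\alpha$, these values coincide \cite{GVolterra}, although we do not use this fact.

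A \emph{control procedure} consists of a finite partition of $[t_*,\vartheta]$ and a rule that assigns a constant control to each step, depending on the history of $z$ and $\ell$ before this step. If a procedure of the first player guarantees $\gamma\le A$ against every $v(\cdot)$, then $\rho^\pm\le A$. Indeed, the procedure defines a non-anticipative strategy. It can also be played against any $\mathbf b$, because the two controls are then determined successively on the steps of the partition. The symmetric statement holds for the second player.

\section{Limit Problem}\label{sec_limit}

Fix $r^*\in(1,1/\lambda')$.

\begin{proposition}\label{prop_H}
There is a unique function $H(r,z,x,q,p)$, $0\le r\le r^*$, that is regular in $((z,x),(q,p))$ and solves problem \eqref{eqH} for each fixed $(z,q)$.
\end{proposition}
\begin{proof}
\emph{Uniqueness.} Fix $(z,q)$. For a regular solution, all elements $(b,\xi,\zeta)$ of the sub- and superdifferentials in $(r,x,p)$ satisfy $\|\xi\|\le c(1+\|p\|)$ and $\|\zeta\|\le c(1+\|x\|)$ with some $c$. Thus, any two such solutions solve the equation with the regular Hamiltonian
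\[
\big\langle\Pi_{c(1+\|p\|)}\xi,\ \Pi_{c(1+\|x\|)}\zeta\big\rangle,
\]
and they coincide by Proposition~\ref{prop_HJ}. This argument applies to any initial function.

\emph{Bounded initial functions.} Let $\varphi(x,p)$ be bounded and Lipschitz with constants $N_1$ in $x$ and $N_2$ in $p$. Consider the ordinary differential game of duration $r$ with the dynamics $\dot x=m\in B(N_2)$, $\dot p=\eta\in B(N_1)$ and the payoff $\varphi(x(r),p(r))-\int_0^r\langle\eta,m\rangle$, in which $\eta$ minimizes. Its lower value $\mathcal G_r\varphi(x,p)$ has the same Lipschitz constants in $x$ and $p$ as $\varphi$. By \cite{ES}, it is a Lipschitz solution of the Isaacs equation with the Hamiltonian
\[
\max_m\min_\eta\big(\langle\xi,m\rangle+\langle\zeta,\eta\rangle-\langle\eta,m\rangle\big)
=\langle\xi,\zeta\rangle+\max_m\min_\eta\langle\xi-\eta,m-\zeta\rangle .
\]
The last term vanishes if $\|\xi\|\le N_1$ and $\|\zeta\|\le N_2$. So $\mathcal G_r\varphi$ solves the equation in \eqref{eqH}. By uniqueness, it does not depend on the choice of $N_1$ and $N_2$. If $\varphi$ and $\varphi'$ share these constants, the definition of the game gives
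\begin{equation}\label{cone}
|\mathcal G_r\varphi-\mathcal G_r\varphi'|(x,p)\le\max_{\|x'-x\|\le rN_2,\ \|p'-p\|\le rN_1}|\varphi-\varphi'|(x',p').
\end{equation}

\emph{Localization.} Put $\Lambda=a+\lambda'$ and $s^*=r^*/(1+ar^*)$, so that $\Lambda s^*<1$. Let $G_0=H_0+a\langle p,x\rangle$ and $c_0=\max_{u,v}\|f(0,0,u,v)\|$. By \eqref{shifted}, the function $\varphi_{R,P}(x,p)=G_0(z,\Pi_Rx,q,\Pi_Pp)$ has the constants
\[
N_1=L\|q\|+\Lambda P,\qquad N_2=c_0+L\|z\|+\Lambda R.
\]
For a given point $(z,x,q,p)$, the inequalities $\|x\|+s^*N_2<R$ and $\|p\|+s^*N_1<P$ define the open quadrant
\begin{equation}\label{quadrant}
R>\frac{\|x\|+s^*(c_0+L\|z\|)}{1-\Lambda s^*},\qquad P>\frac{\|p\|+s^*L\|q\|}{1-\Lambda s^*}.
\end{equation}
For $s\le s^*$, estimate \eqref{cone} shows that $\mathcal G_s\varphi_{R,P}(x,p)$ is locally constant in $(R,P)$ on this quadrant. Hence, it is constant there. Denote its value by $G(s,z,x,q,p)$.

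A pair $(R,P)$ that satisfies \eqref{quadrant} at one point does so at all nearby points. Therefore, $G$ solves the equation in \eqref{eqH} with the initial function $G_0$. Take $R$ and $P$ exceeding their bounds in \eqref{quadrant} by one. The formulas for $N_1$ and $N_2$, and estimate \eqref{cone} applied to variations of $(z,q)$, show that $G$ is locally Lipschitz. Its local constants are at most $C(1+\|q\|+\|p\|)$ in $(z,x)$ and $C(1+\|z\|+\|x\|)$ in $(q,p)$. So $G$ is regular.

\emph{Change of variables.} With $\beta=1/(1+ar)$, put
\[
H(r,z,x,q,p)=G(\beta r,z,\beta x,q,\beta p)-a\beta\langle p,x\rangle .
\]
This function is regular and equals $H_0$ at $r=0$. The chain rule gives
\[
\partial_rH-\langle\nabla_xH,\nabla_pH\rangle=\beta^2\big(\partial_sG-\langle\nabla_xG,\nabla_pG\rangle\big).
\]
The transformation consists of a diffeomorphism and the addition of a smooth function, so the same identity relates the elements of the sub- and superdifferentials. Thus, $H$ solves \eqref{eqH}. \qed
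\end{proof}

By Proposition~\ref{prop_HJ}, problem \eqref{eqV}, with the space variable $(z,x)$, has a unique solution for $r\in[0,r^*]$. Then problem \eqref{eqW} has a unique solution for $s\in[0,\vartheta+1]$. Both are locally Lipschitz. For an admissible position and small $\eps$, define
\begin{equation}\label{valh}
\valh=W(\vartheta-t_*,z_*)+V\big(k(\vartheta-t_*),z_*,x(\vartheta\mid t_*)\big)-V(1,z_*,x_0).
\end{equation}
The history enters this expression only through the vector $x(\vartheta\mid t_*)$. For $t_*=0$, we have $|\valh-W(\vartheta,z_*)|\le C\eps$.

Uniqueness has two further consequences. First, $H$ is positively homogeneous in $(q,p)$, and so $H(r,z,x,0,0)=0$. In a game of integral type, $H$ does not depend on $z$, $V=z$, and
\begin{equation}\label{integral_type}
\valh=W(\vartheta-t_*,z_*)=z_*+(\vartheta-t_*)H(1,0,x_0,1,0).
\end{equation}

Second, the construction is symmetric with respect to the players. Interchange them and replace $\sigma$ by $-\sigma$. By ($A.3$), the new Hamiltonian is $-H_0(z,x,-q,-p)$. Put $H'(r,z,x,q,p)=-H(r,z,x,-q,-p)$. Then $(b,\xi,\zeta)\in D^\mp H'$ if and only if $(-b,-\xi,\zeta)\in D^\pm H$ at the corresponding point. Hence, $H'$ solves the equation in \eqref{eqH}. In the same way, $-V$ and $-W$ solve the new problems \eqref{eqV} and \eqref{eqW}, so that $\valh$ is replaced by $-\valh$. It is therefore enough to construct control procedures for the first player.

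\section{Decomposition of the Memory by Time Scales}\label{sec_scales}

Let $0<d\le\vartheta$. In $L^2([0,d],\R^n)$, we use the scalar product $(\varphi,\psi)=d^{-1}\int_0^d\langle\varphi,\psi\rangle\,dt$ and the corresponding norm $\|\cdot\|_2$. Functions are extended by zero to negative times. Introduce the shifts and the moving averages
\[
(S_s\varphi)(t)=\varphi(t-s),\qquad (A_s\varphi)(t)=\frac1s\int_{t-s}^t\varphi(\xi)\,d\xi .
\]
We may assume that $K$ is left-continuous. Then $K(t)=\int_{[t,d]}s^{-1}\mu(ds)$ for a non-negative measure $\mu$ on $(0,d]$. By the Fubini theorem,
\begin{equation}\label{marchaud}
K*\ell=\int_{(0,d]}A_s\ell\,\mu(ds),\qquad \mu((0,d])=k(d).
\end{equation}
For $K=K_\alpha$, this is the Marchaud formula \cite{SKM} for the derivative of order $1-\alpha$ of the primitive of $\ell$.

Divide $[0,d]$ into $2^j$ \emph{cells of level} $j$, of length $d_j=2^{-j}d$. Let $E_j$ be the operator of averaging over these cells. Put
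\begin{equation}\label{rj}
r_j=\mu((0,d_j]),\qquad h_j=r_j-r_{j+1},\qquad m_j=S_{d_j}E_j\ell .
\end{equation}
Then $r_0=k(d)$, $r_j\to0$, and $0\le h_j\le d_jK(d_{j+1})\le2\eps$. On a cell of level $j$, the function $m_j$ equals the average of $\ell$ over the preceding cell, or zero on the first cell. In particular, it is known when the cell begins.

\begin{lemma}\label{lem_orth}
There is an absolute constant $C$ such that, for any $\ell\in L^2$, any $J\ge1$, and any functions $\eta_j=E_j\eta_j$, $0\le j<J$, with $\eta_{-1}=0$,
\begin{align}
\Big\|K*\ell-\sum_{j<J}h_jm_j\Big\|_2&\le(C\eps+r_J)\|\ell\|_2,\label{orth1}\\
\Big|\sum_{j<J}h_j(\eta_j,m_j-\ell)\Big|&\le C\eps\|\ell\|_2\Big(\sum_{j<J}\|\eta_j-\eta_{j-1}\|_2^2\Big)^{1/2}.\label{orth2}
\end{align}
\end{lemma}
\begin{proof}
Put $\Delta_0=E_0$ and $\Delta_i=E_i-E_{i-1}$. These are mutually orthogonal projections whose sum is the identity. Let $T_j$ be either of the operators
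\[
T_j'=S_{d_j}E_j-E_j,\qquad T_j''=\frac1{h_j}\int_{(d_{j+1},d_j]}A_s\,\mu(ds)-E_j,
\]
where $T_j''=0$ if $h_j=0$. We claim that
\begin{equation}\label{decay}
\|T_jE_i\|\le2\cdot2^{-(j-i)/2}\quad(i\le j),\qquad \|T_j\Delta_i\|\le8\cdot2^{-(i-j)}\quad(i>j).
\end{equation}

Let $i\le j$, $\varphi=E_i\varphi$, and $0\le s\le d_j$. The function $S_s\varphi-\varphi$ is supported on the initial parts, of length $s$, of the cells of level $i$. There, it is a difference of two adjacent values of $\varphi$. Thus, $\|S_s\varphi-\varphi\|_2^2\le4(s/d_i)\|\varphi\|_2^2$. Since $T_j\varphi$ is an average of such differences, the first bound follows.

Let $i>j$ and $\varphi=\Delta_i\varphi$. Then $E_j\varphi=0$. The primitive $\psi(t)=\int_0^t\varphi$ vanishes at the ends of the cells of level $i-1$, so $\|\psi\|_2\le d_{i-1}\|\varphi\|_2$. The second bound follows from $A_s\varphi=(\psi-S_s\psi)/s$ and $s>d_{j+1}$.

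The adjoint $T_j^*$ is obtained from $T_j$ by the reflection $t\mapsto d-t$, which preserves the partitions. Hence, it also satisfies \eqref{decay}. Suppose that $\varphi_i=\Delta_i\varphi_i$, or that $\varphi_i=E_i\varphi_i$ and $i\le j$. Taking the geometric mean of the bounds for $T_j$ and $T_j^*$, we get
\[
|(\varphi_i,T_j\Delta_l\ell)|\le8\cdot2^{-|i-j|/4}\,2^{-|l-j|/4}\,\|\varphi_i\|_2\|\Delta_l\ell\|_2 .
\]
Sum over $l$ and over the pairs $(i,j)$ just described. Since $h_j\le2\eps$, the Cauchy--Schwarz inequality in $j$ and the Young inequality for convolutions give
\begin{equation}\label{bilinear}
\sum_{i,j}h_j|(\varphi_i,T_j\ell)|\le C\eps\|\ell\|_2\Big(\sum_i\|\varphi_i\|_2^2\Big)^{1/2}.
\end{equation}

With $\varphi_i=\Delta_i\varphi$ and an arbitrary $\varphi$, this yields $\|\sum_{j<J}h_jT_j\ell\|_2\le C\eps\|\ell\|_2$. Now \eqref{orth1} follows from
\[
K*\ell-\sum_{j<J}h_jm_j=\sum_{j<J}h_j(T_j''-T_j')\ell+\int_{(0,d_J]}A_s\ell\,\mu(ds).
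\]
With $\varphi_i=\eta_i-\eta_{i-1}$, we have $(\eta_j,m_j-\ell)=\sum_{i\le j}(\varphi_i,T_j'\ell)$. So \eqref{bilinear} also gives \eqref{orth2}. \qed
\end{proof}

\section{Control Procedure on an Interval}\label{sec_proc}

Fix an interval $I=[\tau,\tau+d]\subset[t_*,\vartheta]$ and vectors $\bar z$, $\bar x$, $q$, $p$ of norm at most $R$, chosen by the time $\tau$. In this section, the constants and the smallness of $\eps$ may also depend on $R$. We use the notation of Sect.~\ref{sec_scales} for the restriction of $\ell$ to $I$, with time counted from $\tau$. Put
\[
\Phi(r,X,P)=H(r+\eps,\bar z,X,q,P),
\]
and let $c$ be the constant in \eqref{regular} for $H$. We assume that $1+2\eps<r^*$.

\subsection{Implicit Step between Two Scales}

\begin{lemma}\label{lem_implicit}
Let $0\le h\le r\le1+\eps$ and $X,P,y\in\R^n$. Put $N=c(2+\|q\|+\|P\|)$, and suppose that $hN<1$. Then there is $\eta\in B(N)$ such that
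\[
\Phi(r-h,X+y-\eps\eta,P+h\eta)\le\Phi(r,X,P)+\langle\eta,y-\eps\eta\rangle .
\]
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem_mv} at the point $\omega=(r,X,P,0)$ to the function $\Psi(r',X',P',w)=\Phi(r',X',P')-w$. Let $O$ be defined by $-\eps<r'<r^*-\eps$ and $\|P'-P\|<1$, and let
\[
Y=\big\{(-h,y-\eps\eta,h\eta,w):\ \|\eta\|\le N,\ \ -N(\|y\|+\eps N)\le w\le\langle\eta,y-\eps\eta\rangle\big\}.
\]
This set is compact. It is convex because the upper bound for $w$ is concave in $\eta$. Moreover, $\omega+[0,1]Y\subset O$.

Every subgradient of $\Psi$ in $O$ has the form $(b,\xi,\zeta,-1)$, where $\|\xi\|\le N$ and $b\ge\langle\xi,\zeta\rangle$. Take the element of $Y$ with $\eta=\xi$ and $w=\langle\xi,y-\eps\xi\rangle$. Its scalar product with the subgradient is $-h(b-\langle\xi,\zeta\rangle)\le0$. So Lemma~\ref{lem_mv} applies, and its conclusion, together with $w\le\langle\eta,y-\eps\eta\rangle$, is the required inequality. \qed
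\end{proof}

\subsection{The Procedure and Its Guarantee}

Choose $J\ge1$ with $r_J\le\eps$. For $t\in I$, put $X_0=\bar x$, $P_0=p$, and $\eta_{-1}=0$. For $j=0,\dots,J-1$, apply Lemma~\ref{lem_implicit} at $(r_j,X_j,P_j)$ with $h=h_j$ and $y=h_jm_j(t)+\eps\eta_{j-1}$, using a fixed rule to select $\eta$. We obtain vectors $\eta_j$ and
\begin{equation}\label{recursion}
X_{j+1}=X_j+h_jm_j-\eps(\eta_j-\eta_{j-1}),\qquad P_{j+1}=P_j+h_j\eta_j
\end{equation}
such that
\begin{equation}\label{step}
\Phi(r_{j+1},X_{j+1},P_{j+1})\le\Phi(r_j,X_j,P_j)+\langle\eta_j,X_{j+1}-X_j\rangle .
\end{equation}
The recursion is well defined for small $\eps$. Indeed,
\[
2+R+\|P_{j+1}\|\le(1+ch_j)(2+R+\|P_j\|),\qquad \sum_jh_j\le2.
\]
So $\|P_j\|$, $N$, and $\|\eta_j\|$ are bounded by a constant independent of $J$ and $\eps$, while $h_j\le2\eps$.

The vectors $\eta_j$, $X_{j+1}$, and $P_{j+1}$ depend on $t$ only through $m_0(t),\dots,m_j(t)$. They are constant on each cell of level $j$ and are known when this cell begins. The first player chooses $u(t)$, again by a fixed rule, to minimize
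\begin{equation}\label{control}
\max_{v\in\VSet}\big(\langle q,g(\bar z,X_J,u,v)\rangle+\langle P_J,f(\bar z,X_J,u,v)\rangle\big)
\end{equation}
over $u\in\USet$. We denote this control procedure by $U(I;\bar z,\bar x,q,p)$.

\begin{lemma}\label{lem_block}
For sufficiently small $\eps$, every motion from an admissible position in which the first player uses $U(I;\bar z,\bar x,q,p)$ on $I$ satisfies
\begin{multline}\label{block}
\frac1d\int_I\big(\langle q,\dot z\rangle+\langle p,\ell\rangle\big)\,dt\le H(k(d),\bar z,\bar x,q,p)+C\eps\\
+\frac Cd\int_I\big(\|z(t)-\bar z\|+\|x(t\mid\tau)-\bar x\|\big)\,dt .
\end{multline}
If $f$ and $g$ do not depend on $z$, the term $\|z(t)-\bar z\|$ can be omitted.
\end{lemma}
\begin{proof}
All sums below are taken over $0\le j<J$. Add inequalities \eqref{step} and use the identity
\[
\sum\langle\eta_j,\eta_j-\eta_{j-1}\rangle=\frac12\|\eta_{J-1}\|^2+\frac12\sum\|\eta_j-\eta_{j-1}\|^2 .
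\]
The vectors
\begin{equation}\label{XJ}
X_J=\bar x+\sum h_jm_j-\eps\eta_{J-1},\qquad P_J=p+\sum h_j\eta_j
\end{equation}
are bounded, $H$ is locally Lipschitz, and $r_J\le\eps$. Hence,
\begin{multline*}
H_0(\bar z,X_J,q,P_J)\le H(k(d),\bar z,\bar x,q,p)+C\eps\\
+\sum h_j\langle\eta_j,m_j\rangle-\frac\eps2\sum\|\eta_j-\eta_{j-1}\|^2 .
\end{multline*}
On the other hand, by \eqref{control} and ($A.1$), for almost every $t\in I$,
\[
\langle q,\dot z\rangle+\langle P_J,\ell\rangle\le H_0(\bar z,X_J,q,P_J)+C\big(\|z-\bar z\|+\|x-X_J\|\big).
\]
The term $\|z-\bar z\|$ is absent if $f$ and $g$ do not depend on $z$.

Combine these two inequalities, substitute $P_J$ from \eqref{XJ}, and average over $I$. By \eqref{XJ} and \eqref{orth1}, the average of $\|x-X_J\|$ exceeds that of $\|x(t\mid\tau)-\bar x\|$ by at most $C\eps$. Put $\Theta^2=\sum\|\eta_j-\eta_{j-1}\|_2^2$. By \eqref{orth2}, the remaining terms satisfy
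\[
\sum h_j(\eta_j,m_j-\ell)-\frac\eps2\Theta^2\le\eps\Big(CM\Theta-\frac12\Theta^2\Big)\le\frac{C^2M^2}{2}\,\eps .
\]
This proves \eqref{block}. \qed
\end{proof}

\section{Value of the Game}\label{sec_value}

\begin{theorem}\label{thm_main}
Let conditions $(A.1)$--$(A.4)$ hold. There are $C>0$ and $\eps_0>0$ such that the following statements are valid for every kernel with $\eps=\eps(K)\le\eps_0$, every admissible position, and the number $\valh$ given by \eqref{valh}.
\begin{enumerate}
\item The lower and upper values satisfy
\[
|\rho^\pm-\valh|\le C\eps\ln(1/\eps).
\]
\item The first player has a control procedure that guarantees $\gamma\le\valh+C\eps\ln(1/\eps)$, and the second player has one that guarantees $\gamma\ge\valh-C\eps\ln(1/\eps)$.
\item If the game is of integral type and $t_*=0$, these estimates hold without the factor $\ln(1/\eps)$.
\end{enumerate}
In particular, for system \eqref{caputo} and $t_*=0$, as $\alpha\downarrow0$,
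\[
\rho^\pm=W(\vartheta,z_*)+O\big(\alpha\ln(1/\alpha)\big),
\]
and the error is $O(\alpha)$ for games of integral type.
\end{theorem}
\begin{proof}
By Sect.~\ref{subsec_values} and the symmetry noted in Sect.~\ref{sec_limit}, it suffices to construct the procedures of the first player.

For the third statement, use $U([0,\vartheta];0,x_0,1,0)$. Since $x(t\mid0)=x_0$ and $|k(\vartheta)-1|\le\eps$, Lemma~\ref{lem_block} and \eqref{integral_type} give $\gamma\le\valh+C\eps$.

In the general case, put $\kappa=\eps\ln(1/\eps)$ and $d=\eps^2$. Take the functions $W_\eps$ and $V_\eps$ from Lemma~\ref{lem_shift}, on cylinders large enough to contain all the arguments used below. Proposition~\ref{prop_bound} allows us to fix these cylinders independently of $\eps$. The vectors $s$ supplied by the lemma are bounded. So Lemma~\ref{lem_block} will be applied with a fixed $R$. The procedure has two stages.

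\emph{First stage.} Let $t_i=t_*+id$. As long as $\vartheta-t_i>2d$, let $q_i$ be the vector that Lemma~\ref{lem_shift} assigns to $W$ at $(\vartheta-t_i,z(t_i))$, and use
\[
U([t_i,t_{i+1}];z(t_i),x_0,q_i,0).
\]
On this interval, $\|z(t)-z(t_i)\|\le Md$. By \eqref{past1}, the average of $\|x(t\mid t_i)-x_0\|$ is at most $M\eps(1+\ln(\vartheta/d))\le C\kappa$. By \eqref{log}, $|k(d)-1|\le C\kappa$. Thus, Lemma~\ref{lem_block} gives
\[
\langle q_i,z(t_{i+1})-z(t_i)\rangle\le d\,H(1,z(t_i),x_0,q_i,0)+C\kappa d .
\]
Since $d^2/\eps=\eps d$, Lemma~\ref{lem_shift} shows that $W_\eps(\vartheta-t_i,z(t_i))$ increases by at most $C\kappa d$ at each step. Let $t^*$ be the time at which this stage ends. Then $\vartheta-t^*\le2d$. Summing over the steps and using the initial condition in \eqref{eqW}, we obtain
\begin{equation}\label{stage1}
V(1,\bar z,x_0)\le W(\vartheta-t_*,z_*)+C\kappa,\qquad \bar z=z(t^*).
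\end{equation}
This also holds if the stage is empty.

\emph{Second stage.} The remaining interval is short, but it may carry almost all the mass of the kernel. Put
\begin{gather*}
s_i=(1-\eps)^i(\vartheta-t^*),\qquad \tau_i=\vartheta-s_i,\\
\xi_i=x(\vartheta\mid\tau_i),\qquad w_i=k(s_i)-k(s_{i+1}).
\end{gather*}
Let $N$ be the first index with $k(s_N)\le\eps$. For $i<N$, let $p_i$ be the $x$-component of the vector that Lemma~\ref{lem_shift} assigns to $V$ at $(k(s_i),\bar z,\xi_i)$, and use
\[
U([\tau_i,\tau_{i+1}];\bar z,\xi_i,0,p_i).
\]
After the time $\tau_N$, use any constant control.

The $i$th interval has length $\eps s_i$, and $\|z(t)-\bar z\|\le2Md$ on it. By \eqref{past2}, the average of $\|x(t\mid\tau_i)-\xi_i\|$ is at most $C\kappa$. By \eqref{log}, $k(s_i)-k(\eps s_i)\le\kappa$. So, by Lemma~\ref{lem_block}, the average $\bar\ell_i$ of $\ell$ over this interval satisfies
\[
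\langle p_i,\bar\ell_i\rangle\le H(k(s_i),\bar z,\xi_i,0,p_i)+C\kappa .
\]
Further,
\[
\xi_{i+1}-\xi_i=\int_{\tau_i}^{\tau_{i+1}}K(\vartheta-t)\ell(t)\,dt=w_i\bar\ell_i+e_i,
\]
where $\|e_i\|\le M\eps s_i(K(s_{i+1})-K(s_i))$. The rectangles $(0,s_{i+1})\times(K(s_i),K(s_{i+1}))$ are disjoint and lie under the graph of $K$, and $s_i\le2s_{i+1}$. Therefore, $\sum_i\|e_i\|\le2M\eps k(\vartheta)$. We also have $\|\xi_{i+1}-\xi_i\|\le Mw_i$ and, by \eqref{log}, $w_i\le2\eps^2$. Lemma~\ref{lem_shift} now gives
\[
V_\eps(k(s_{i+1}),\bar z,\xi_{i+1})\le V_\eps(k(s_i),\bar z,\xi_i)+C\kappa w_i+C\|e_i\|.
\]
Sum these inequalities. Since $\sum_iw_i\le2$, $k(s_N)\le\eps$, and $\|x(\vartheta)-\xi_N\|\le M\eps$, we get
\begin{equation}\label{stage2}
\gamma\le V\big(k(\vartheta-t^*),\bar z,x(\vartheta\mid t^*)\big)+C\kappa .
\end{equation}

If the first stage is empty, then $t^*=t_*$, and \eqref{stage1} and \eqref{stage2} yield $\gamma\le\valh+C\kappa$. Otherwise, $\vartheta-t>d$ for $t\in\{t_*,t^*\}$. At both times, \eqref{log} and \eqref{past1} imply
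\[
|k(\vartheta-t)-1|+\|x(\vartheta\mid t)-x_0\|\le C\kappa .
\]
Hence, $\gamma\le V(1,\bar z,x_0)+C\kappa$ and $|\valh-W(\vartheta-t_*,z_*)|\le C\kappa$. By \eqref{stage1}, we again have $\gamma\le\valh+C\kappa$. \qed
\end{proof}

\begin{remark}
Without ($A.3$), the estimates for the values remain true separately: for $\rho^-$ with $H_0=\max_v\min_u$, and for $\rho^+$ with $H_0=\min_u\max_v$. Proposition~\ref{prop_H} holds for either choice. The player who uses a non-anticipative strategy replaces \eqref{control} by a Borel best reply to the current control of the opponent. The other player keeps the procedure described above. The estimates in the proof do not change.
\end{remark}

\section{Sharpness of the Results}\label{sec_sharp}

In the examples of this section, $t_*=0$, $z_*=0$, $x_0=0$, and $\VSet$ is a single point. Both values then equal the infimum $\rho$ of $\gamma$ over the controls $u(\cdot)$.

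\begin{theorem}\label{thm_sharp}
The estimates of Theorem~$\ref{thm_main}$ cannot be improved in order:
\begin{enumerate}
\item There is a game satisfying $(A.1)$--$(A.4)$ for which, with $K=K_\alpha$ and all small $\alpha$,
\[
\rho-W(\vartheta,0)\ge\alpha\ln(1/\alpha)-C\alpha .
\]
\item For every $\vartheta$, there are $c>0$ and two games of integral type satisfying $(A.1)$--$(A.4)$ such that, for every kernel $K$, at least one of them has $|\rho-W(\vartheta,0)|\ge c\,\eps(K)$.
\end{enumerate}
Consequently, along a sequence of kernels $K_i$, the values at $t_*=0$ converge to $W(\vartheta,z_*)$ in every game satisfying $(A.1)$--$(A.4)$ if and only if $\eps(K_i)\to0$.
\end{theorem}
\begin{proof}
1. Let $\vartheta=1$, $\USet=[-1,1]$, and
\[
\dot z_1=u,\qquad \dot z_2=|z_1|-|x|,\qquad {}^C\!D^\alpha x=u,\qquad \gamma=z_2(1).
\]
Put $Z=\int_0^1|z_1|\,dt$. Since $A_su=(z_1-S_sz_1)/s$, we have $\int_0^1|A_su|\,dt\le\min\{1,2Z/s\}$. Split the integral in \eqref{marchaud} at $s=4\alpha$. As $\mu((0,s])\le k(s)$, we obtain
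\[
\int_0^1|x|\,dt\le k(4\alpha)+2ZK_\alpha(4\alpha)\le k(4\alpha)+Z
\]
for small $\alpha$. Therefore,
\[
\rho\ge-\frac{(4\alpha)^\alpha}{\Gamma(1+\alpha)}=-1+\alpha\ln(1/\alpha)+O(\alpha).
\]
Now let $u$ alternate between $1$ and $-1$ on intervals of a fixed length $\delta$. Then $|z_1|\le\delta$, and $x\to u$ in $L^1$ as $\alpha\downarrow0$, because $K_\alpha$ is an approximate identity. Since $\delta$ is arbitrary, $\rho\to-1$. By Theorem~\ref{thm_main}, $W(1,0)=-1$.

2. Put $\beta=\sup_ttK(t)$. In the first game, let $n=2$, $\USet=B(1)$, $f=u$, and $g=\langle Qx,u\rangle$, where $Qx=(-x_2,x_1)$. Then $H_0=-\|p+qQx\|$. All its sub- and supergradients $(\xi,\zeta)$ in $(x,p)$ satisfy $\xi=qQ^\top\zeta$, so that $\langle\xi,\zeta\rangle=0$. Hence, $H=H_0$, and $W(\vartheta,0)=0$ by \eqref{integral_type}. The control $u(t)=(\cos\omega t,-\sin\omega t)$ shows that
\[
-\rho\ge\int_0^\vartheta(\vartheta-s)K(s)\sin\omega s\,ds,\qquad \omega>0.
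\]
Average this inequality in $\omega$ with the density $be^{-b\omega}$, where $0<b\le\vartheta/2$:
\[
-\rho\ge\int_0^\vartheta(\vartheta-s)K(s)\frac{bs}{b^2+s^2}\,ds\ge\frac{\vartheta\ln2}{4}\,bK(b).
\]
In the last step, we kept only $s\le b$. Since $tK(t)\le tK(t/2)$, the error in the first game is at least $(\vartheta\ln2)\beta/8$.

In the second game, let $n=1$, $f=1$, and $g=x$. Then $H=q(x+r)+p$, $W(\vartheta,0)=\vartheta$, and $\rho=\int_0^\vartheta k(t)\,dt$. Since $0\le k(\vartheta)-k(t)\le\beta\ln(\vartheta/t)$, we have
\[
|k(\vartheta)-1|\le\beta+|\rho-W(\vartheta,0)|/\vartheta .
\]
Together, the two estimates prove the second statement. The final assertion follows from it and Theorem~\ref{thm_main}. \qed
\end{proof}

The Gr\"unwald--Letnikov approximation of \cite{G20} replaces $K_\alpha*\ell$ by
\[
h^{\alpha-1}\sum_{0\le i\le t/h}(-1)^i\binom{1-\alpha}{i}\int_0^{t-ih}\ell(\xi)\,d\xi=(K_{\alpha,h}*\ell)(t).
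\]
Here $K_{\alpha,h}(t)=h^{\alpha-1}a_i$ for $ih<t\le(i+1)h$, with $a_0=1$ and $a_i=\alpha(\alpha+1)\cdots(\alpha+i-1)/i!$. This is a kernel in our sense.

\begin{corollary}
Let $\alpha\to0$ and $h=h(\alpha)\in(0,\vartheta]$. The values at $t_*=0$ for the kernels $K_{\alpha,h}$ and $K_\alpha$ have the same limit in every game satisfying $(A.1)$--$(A.4)$ if and only if $h^\alpha\to0$.
\end{corollary}
\begin{proof}
For $i\ge1$,
\[
\frac{ia_i}{\alpha}=\sum_{l<i}a_l=\prod_{l=1}^{i-1}\Big(1+\frac\alpha l\Big)\in\big[i^\alpha,(ei)^\alpha\big].
\]
So the mass of $K_{\alpha,h}$ lies between $(\vartheta/2)^\alpha$ and $(2e\vartheta)^\alpha$, and
\[
h^\alpha\le\sup_{0<t\le\vartheta}tK_{\alpha,h}(t)\le\max\{h^\alpha,2\alpha(e\vartheta)^\alpha\}.
\]
Thus, $\eps(K_{\alpha,h})\to0$ if and only if $h^\alpha\to0$. It remains to apply Theorem~\ref{thm_sharp}. \qed
\end{proof}

\begin{example}\label{ex_static}
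The limit is not obtained by setting $\alpha=0$ in the system. Let $\vartheta=1$, $\USet=\{-1,1\}$, ${}^C\!D^\alpha x=u$, and $\gamma=\int_0^1|x-u/2|\,dt$. The static relation $x=u$ gives the value $1/2$. If mixed controls with the mean $x$ are allowed, the static value is
\[
\min_{|x|\le1}\Big(\frac{1+x}2\Big|x-\frac12\Big|+\frac{1-x}2\Big|x+\frac12\Big|\Big)=\frac14 .
\]
The true limit is $0$. Indeed, let $u$ change sign after each interval of length $\delta=2^{-1/\alpha}$. Then $\|A_su-u\|_{L^1}\le4s/\delta$ for $s\le\delta$, and $|A_su|\le\delta/s$ for $s>\delta$. In \eqref{marchaud}, $\mu(ds)=(1-\alpha)K_\alpha(s)\,ds$ on $(0,1)$ and $\int_{(\delta,1]}s^{-1}\mu(ds)=K_\alpha(\delta)$. Hence, $\|x-\mu((0,\delta])u\|_{L^1}\le5\eps$, while $\mu((0,\delta])\to1/2$.
\end{example}

\begin{remark}
One cannot allow $\lambda=1$ in ($A.2$). For ${}^C\!D^\alpha x=x+1$, we have $x(1)=\sum_{i\ge1}1/\Gamma(1+i\alpha)\to\infty$ as $\alpha\downarrow0$.

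Nor can one allow an arbitrary continuous functional of $x(\cdot)$, as is possible in \cite{G20} for a fixed order. For ${}^C\!D^\alpha x=1$, choose $\alpha_i\to0$ so fast that the motions $t^{\alpha_i}/\Gamma(1+\alpha_i)$ are at uniform distance at least $1/2$ from each other. The distance to the set of motions with even $i$ is a Lipschitz quality index for which the values have no limit.
\end{remark}

\section{Conclusion}\label{sec_concl}

Under conditions ($A.1$)--($A.4$), a differential game with fractional dynamics of small order reduces to the finite-dimensional problems \eqref{eqH}--\eqref{eqW}. Their solutions give the value functional and feedback procedures for both players with an error $O(\alpha\ln(1/\alpha))$. For games of integral type started at the initial time, the error is $O(\alpha)$. Both orders are sharp, and the quantity \eqref{eps} determines exactly which non-negative non-increasing kernels lead to this limit. The procedures use time steps that are exponentially small in $1/\alpha$, although the limit equations contain no small parameter. Systems that violate ($A.2$) and pursuit problems with a target set for the variable $x$ are not covered by these results.

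\end{document}
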